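# A Short Proof of BEC and BSC Extremality for Gallager's $E_0$ under Uniform Binary Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alsan's extremality theorem concerns binary-input discrete memoryless channels with uniform input. It says that a comparison of Gallager's function $E_0$ with that of an erasure channel or a binary symmetric channel at one parameter $\rho_1$ carries over, in specified ranges, to $E_0$ and its derivative at another parameter $\rho_2$. We give a short self-contained proof. It rests on one convexity lemma, valid when $\rho_1,\rho_2>-1$ and $(\rho_1-1)(\rho_2-1)\le4$, which is read off from the Taylor series of $\sinh$. The derivative bounds, which concern parameters at most $3$, need no further convexity analysis. In four cases the original statement is false as printed, and we reverse the inequality in its hypothesis. This does not affect the case of equality in the hypothesis.

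## I. Introduction

Several bounds on the error probability of block codes depend on the channel $W$ only through Gallager's function $E_0(\rho,W)$. The random coding exponent uses $\rho\in[0,1]$, the sphere packing exponent uses all $\rho\ge0$ [1], and Arimoto's strong converse exponent uses $\rho\in(-1,0]$ [2]. It is therefore natural to ask how much one point of the $E_0$ curve says about the others.

For binary uniform input, the known answers involve the binary erasure channel (BEC) and the binary symmetric channel (BSC). Arıkan and Telatar [3] showed that these are extremal among symmetric channels with a given slope of $E_0$ at some $\rho\in[0,1]$. Guillén i Fàbregas, Land and Martinez [4] showed that they are extremal at every $\rho>-1$ among symmetric channels of a given capacity. Alsan compared both values and slopes at two different parameters, first within $[0,1]$ in [5] and then over wider ranges in [6, Theorem 1]. Sakai and Iwata [7] later gave sharp bounds between conditional Rényi entropies of two orders. Their result for binary variables [7, Theorem 6] compares values of $E_0$ when both parameters are at most $1$.

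The proof in [6] uses two convexity lemmas, one for values and one for slopes. They depend on the sign of a mixed third derivative, and the threshold $\rho=3$ is obtained by four more differentiations. A differential inequality then moves the comparison along the curve, and a limiting argument handles $\rho_1=0$.

In this paper we prove the theorem with three simplifications.

1. Dividing by $\rho$ lets one convexity lemma cover negative, zero and positive parameters.
2. That lemma reduces to a termwise comparison of two power series. The threshold comes from factoring a quadratic.
3. The slope bounds follow from the value bounds by differentiating at a point where two curves meet. No convexity lemma for slopes and no differential inequality is needed.

We keep the representation of $E_0$ from [3], and the use of Jensen's inequality and a chord bound from [4], [6]. Testing relative convexity by logarithmic derivatives is classical in the comparison of means (see [8, Ch. III] and [9]) and is also done in [6], [7]. No lemma of these works is assumed.

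Section II fixes notation and collects elementary facts. Section III states the theorem, explains the correction to its hypothesis, and proves it. Section IV concludes. The computation behind the convexity lemma is in Appendix I.

## II. Preliminaries

### A. Definition of $E_0$

Let $W$ be a binary-input discrete memoryless channel (B-DMC), not necessarily symmetric. The input is always uniform and logarithms are natural. For $\rho>-1$ put $\alpha=1/(1+\rho)$ and

$$
E_0(\rho,W)=-\log\sum_y\Big(\tfrac12W(y|0)^\alpha+\tfrac12W(y|1)^\alpha\Big)^{1+\rho},\qquad R(\rho,W)=\frac{\partial}{\partial\rho}E_0(\rho,W).
$$

Since $E_0(0,W)=0$, the normalized quantity

$$
I_\rho(W)=\frac{E_0(\rho,W)}{\rho}\quad(\rho\ne0),\qquad I_0(W)=R(0,W)
$$

is continuous in $\rho$. The value $I_0(W)$ is the symmetric capacity. We write $\operatorname{sgn}$ for the sign, with $\operatorname{sgn}0=0$.

### B. A Representation of $E_0$ for B-DMCs

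Following [3], let $Y$ have distribution $q(y)=\frac12W(y|0)+\frac12W(y|1)$, and set

$$
Z=\frac{|W(Y|0)-W(Y|1)|}{2q(Y)}\in[0,1].
$$

The two likelihoods of $Y$ are $q(Y)(1\pm Z)$, so

$$
e^{-E_0(\rho,W)}=\mathbb E\,g(\rho,Z),\qquad g(\rho,z)=\Big(\tfrac12(1+z)^\alpha+\tfrac12(1-z)^\alpha\Big)^{1+\rho}.
$$

Define $G_\rho(z)=(1-g(\rho,z))/\rho$. At $\rho=0$ take the limit, which is $G_0(z)=\frac{1+z}2\log(1+z)+\frac{1-z}2\log(1-z)$. Then

$$
\mathbb E\,G_\rho(Z)=\frac{1-e^{-\rho I_\rho(W)}}{\rho}\quad(\rho\neq0),\qquad \mathbb E\,G_0(Z)=I_0(W). \tag{1}
$$

Thus, for each $\rho>-1$, *the mean $\mathbb E\,G_\rho(Z)$ is a strictly increasing function of $I_\rho(W)$.*

Next, since $\alpha-1=-\rho\alpha$,

$$
\frac{\partial g}{\partial z}=\Big(\tfrac12(1+z)^\alpha+\tfrac12(1-z)^\alpha\Big)^{\rho}\Big(\tfrac12(1+z)^{-\rho\alpha}-\tfrac12(1-z)^{-\rho\alpha}\Big).
$$

Substitute $z=\tanh x$ with $x>0$, so that $1\pm z=e^{\pm x}/\cosh x$. The powers of $\cosh x$ cancel, and

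$$
G_\rho'(\tanh x)=\cosh^\rho(\alpha x)\,\frac{\sinh(\rho\alpha x)}{\rho}\quad(\rho\ne0),\qquad G_0'(\tanh x)=x. \tag{2}
$$

These expressions are positive. So $G_\rho$ is continuous and strictly increasing on $[0,1]$, with $G_\rho(0)=0$.

### C. Facts about BECs and BSCs

For a BSC with crossover probability $p\in[0,\frac12]$, the variable $Z$ is the constant $1-2p$. For a BEC with erasure probability $\epsilon$, it equals $0$ with probability $\epsilon$ and $1$ otherwise. Hence

$$
E_0(\rho,BSC)=\rho\log2-(1+\rho)\log\big(p^\alpha+(1-p)^\alpha\big),\qquad E_0(\rho,BEC)=-\log\big(\epsilon+(1-\epsilon)2^{-\rho}\big).
$$

Differentiating, with $h$ the binary entropy function, gives

$$
R(\rho,BSC)=\log2-h\Big(\frac{p^\alpha}{p^\alpha+(1-p)^\alpha}\Big),\qquad R(\rho,BEC)=\frac{(1-\epsilon)\log2}{1-\epsilon+2^\rho\epsilon}. \tag{3}
$$

(The first formula gives $|\partial g/\partial\rho|\le g\log 2\le2\log2$. This justifies differentiating under the expectation if the output alphabet is infinite.)

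The following standard facts also appear in [6, Lemmas 2 and 3].

**Lemma 1.** *Fix $\rho>-1$.*

(i) *For every B-DMC $W$, some BSC and some BEC have the same value of $I_\rho$ as $W$.*

(ii) *If $U,U'$ are both BSCs or both BECs, then $R(\rho,U')-R(\rho,U)$ and $I_\rho(U')-I_\rho(U)$ have the same sign.*

*Proof.* In the two families, $\mathbb E\,G_\rho(Z)$ equals $G_\rho(1-2p)$ and $(1-\epsilon)G_\rho(1)$. As $p$ or $\epsilon$ grows, each decreases continuously and strictly from $G_\rho(1)$ to $0$. The mean for $W$ lies in this range, so (i) follows from (1). The rates in (3) are also strictly decreasing in $p$ and $\epsilon$, which gives (ii). ∎

## III. Extremality Results

Given a B-DMC $W$, a binary symmetric channel $BSC$, a binary erasure channel $BEC$ and a parameter $\rho_1>-1$, consider the two hypotheses

$$
I_{\rho_1}(BSC)\le I_{\rho_1}(W)\le I_{\rho_1}(BEC), \tag{A}
$$

$$
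I_{\rho_1}(BSC)\ge I_{\rho_1}(W)\ge I_{\rho_1}(BEC). \tag{B}
$$

**Theorem 1** ([6, Theorem 1], corrected as in Remark 1). *Let $\rho_1,\rho_2>-1$.*

*(Part 1) If (A) holds and $0\le\rho_1\le\rho_2\le3$, then*

$$
R(\rho_2,BSC)\le R(\rho_2,W)\le R(\rho_2,BEC), \tag{4}
$$

$$
E_0(\rho_2,BSC)\le E_0(\rho_2,W)\le E_0(\rho_2,BEC). \tag{5}
$$

*(Part 2) If (B) holds and $\rho_2\le\rho_1\le0$, then (5) holds, and (4) holds with both inequalities reversed.*

*(Part 3)*

- *(a) If (A) holds and $\rho_1\le0\le\rho_2$, then (5) holds.*
- *(b) If (A) holds, $0\le\rho_1\le1$ and $\rho_2\ge\rho_1$, then (5) holds.*
- *(c) If (B) holds, $\rho_1>1$ and $0\le\rho_2\le1$, then (5) holds with both inequalities reversed.*
- *(d) If (B) holds, $\rho_1>1$ and $\rho_2\le0$, then (5) holds.*

*The conclusions about the BSC need only the half of the hypothesis that involves the BSC, and likewise for the BEC. If that half is strict and $\rho_2\ne0$, the corresponding conclusions are strict.*

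**Remark 1.** The ranges and conclusions above are those of [6]. The hypothesis printed there is $E_0(\rho_1,BSC)\le E_0(\rho_1,W)\le E_0(\rho_1,BEC)$, with capacities in place of $E_0$ when $\rho_1=0$. This is (A) for $\rho_1\ge0$ and (B) for $\rho_1<0$. It agrees with ours except in four cases: Part 2 with $\rho_1=0$, Part 3(a) with $\rho_1<0$, and Parts 3(c) and 3(d).

In these four cases the printed statement is false. Let $W$ be the BEC with erasure probability $\frac12$, so that $0<I_\rho(W)<\log2$ for all $\rho$.

- A useless BSC and a noiseless BEC satisfy (A). They violate the $E_0$ conclusions of Parts 2, 3(c) and 3(d) whenever $\rho_2\ne0$.
- A noiseless BSC and a useless BEC satisfy (B). They violate the conclusion of Part 3(a) whenever $\rho_2>0$.

When the hypothesis of [6] holds with equality, both (A) and (B) hold. Theorem 1 then gives every conclusion exactly as printed.

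**Corollary 1** ([4], [6]). *If $W$, $BSC$ and $BEC$ have the same symmetric capacity, then (5) holds for all $\rho_2>-1$.*

*Proof.* Apply Parts 2 and 3(a) with $\rho_1=0$. ∎

### A. Convexity Lemma

Call a pair $(\rho,\sigma)$ *admissible* if

$$
-1<\rho\le\sigma\qquad\text{and}\qquad(\rho-1)(\sigma-1)\le4 .
$$

A pair with $-1<\rho\le\sigma$ is admissible if $\sigma\le3$, because both factors then have absolute value at most $2$. It is also admissible if $\rho\le1$, because then either $\sigma\le3$ or the product is nonpositive. So in every case of Theorem 1, the numbers $\rho_1,\rho_2$ in increasing order form an admissible pair.

**Lemma 2.** *If $(\rho,\sigma)$ is admissible, then $f=G_\sigma\circ G_\rho^{-1}$ is convex on $[0,G_\rho(1)]$.*

The proof is in Appendix I.

### B. Proof of Theorem 1

We treat the BSC and the BEC together. Throughout this subsection, $V$ and $V'$ are B-DMCs such that **$V$ is a BSC or $V'$ is a BEC**, and

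$$
D(\rho)=I_\rho(V')-I_\rho(V),\qquad\text{so that}\qquad E_0(\rho,V')-E_0(\rho,V)=\rho D(\rho). \tag{6}
$$

The first lemma compares values and the second compares slopes.

**Lemma 3.** *If $(\rho,\sigma)$ is admissible, then $\operatorname{sgn}D(\rho)\le\operatorname{sgn}D(\sigma)$.*

*Proof.* Let $Z,Z'$ be the variables of $V,V'$, and put $T=G_\rho(Z)$ and $T'=G_\rho(Z')$. By (1), $D(\rho)$ has the sign of $\mathbb ET'-\mathbb ET$, and $D(\sigma)$ has the sign of $\mathbb Ef(T')-\mathbb Ef(T)$. The function $f$ is convex and strictly increasing, with $f(0)=0$. There is nothing to prove if $D(\rho)<0$, so assume $\mathbb ET\le\mathbb ET'$.

If $V$ is a BSC, then $T$ is constant, and Jensen's inequality gives

$$
\mathbb Ef(T)=f(\mathbb ET)\le f(\mathbb ET')\le\mathbb Ef(T').
$$

If $V'$ is a BEC, then $T'$ takes only the values $0$ and $m=G_\rho(1)$. Since $f$ lies below its chord on $[0,m]$,

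$$
\mathbb Ef(T)\le\frac{f(m)}m\,\mathbb ET\le\frac{f(m)}m\,\mathbb ET'=\mathbb Ef(T').
$$

In both chains the middle step is strict if $\mathbb ET<\mathbb ET'$. ∎

**Lemma 4.** *Let $\Delta=R(\rho,V')-R(\rho,V)$. If $0\le\rho\le3$, then $\operatorname{sgn}\Delta\ge\operatorname{sgn}D(\rho)$. If $-1<\rho\le0$, then $\operatorname{sgn}\Delta\le\operatorname{sgn}D(\rho)$.*

*Proof.* At $\rho=0$ we have $\Delta=D(0)$, so let $\rho\ne0$. By Lemma 1(i), we can replace the BSC $V$ by another BSC, or the BEC $V'$ by another BEC, so that the two channels have equal $I_\rho$. Let $D_*$ and $\Delta_*$ belong to the new pair. By Lemma 1(ii), $\Delta-\Delta_*$ has the sign of $D(\rho)$.

Since $D_*(\rho)=0$ and $\rho\le3$, Lemma 3 gives $D_*\le0$ on $(-1,\rho)$. Hence $D_*'(\rho)\ge0$. Differentiating (6) for the new pair gives

$$
\Delta_*=D_*(\rho)+\rho D_*'(\rho)=\rho D_*'(\rho).
$$

So $\Delta\ge\Delta-\Delta_*$ if $\rho>0$, and $\Delta\le\Delta-\Delta_*$ if $\rho<0$. ∎

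*Proof of Theorem 1.* Take $(V,V')=(BSC,W)$ or $(V,V')=(W,BEC)$. The corresponding half of (A) says $D(\rho_1)\ge0$, and that of (B) says $D(\rho_1)\le0$.

Wherever (A) is assumed we have $\rho_2\ge\rho_1$, so Lemma 3 gives $D(\rho_2)\ge0$. Wherever (B) is assumed we have $\rho_2\le\rho_1$, so it gives $D(\rho_2)\le0$. Multiplying by $\rho_2$ and using (6) gives all the claims about $E_0$. Lemma 4 at $\rho_2$ gives the claims about $R$ in Parts 1 and 2. Both lemmas preserve strict inequality, as does multiplication by $\rho_2\ne0$. ∎

### C. Graphical Interpretation of the Extremality Results

Plot $I_\rho$ against $\rho$ for $W$, a BSC and a BEC, and suppose that the three curves meet at $\rho_1$. If $\rho_1\le1$, Lemma 3 keeps the curve of $W$ between the other two on all of $(-1,\infty)$. The BSC is on top to the left of $\rho_1$, and the BEC is on top to the right. If $\rho_1>1$, the same description holds on the interval $-1<\rho\le1+4/(\rho_1-1)$. Multiplying by $\rho$ gives the $E_0$ curves, with the order reversed for $\rho<0$.

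For the BSC, admissibility is exactly the right condition. The following complement is proved in Appendix II and is not needed for Theorem 1.

**Proposition 1.** *If $-1<\rho<\sigma$ and $(\rho-1)(\sigma-1)>4$, there are a B-DMC $W$ and a BSC with $I_\rho(W)=I_\rho(BSC)$ and $I_\sigma(W)<I_\sigma(BSC)$.*

Taking $\rho=3$ shows that the number $3$ in Part 1 cannot be replaced by a larger constant independent of $W$. We make no claim that the range is optimal for the BEC alone.

## IV. Conclusions

For B-DMCs with uniform input, all parts of Alsan's theorem, with the hypothesis oriented as in Remark 1, follow from the convexity of $G_\sigma\circ G_\rho^{-1}$ for admissible pairs. The separate parameter ranges of the theorem all lie in the region $(\rho_1-1)(\rho_2-1)\le4$. The constant $3$ marks the point where the boundary of this region meets the diagonal.

## Appendices

### Appendix I

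*Proof of Lemma 2.* The function $f$ is continuous, and its derivative at the interior point $G_\rho(\tanh x)$ is

$$
Q(x)=\frac{G_\sigma'(\tanh x)}{G_\rho'(\tanh x)}.
$$

It suffices to show that $Q$ is nondecreasing for $x>0$. Put

$$
s=\frac{1-\rho}{1+\rho},\qquad t=\frac{1-\sigma}{1+\sigma},\qquad\text{so that}\quad -1<t\le s,
$$

and define

$$
S(u,x)=\frac{\sinh x-\sinh ux}{1-u}=\sum_{n\ge0}\big(1+u+\dots+u^{2n}\big)\frac{x^{2n+1}}{(2n+1)!}, \tag{7}
$$

with $S(1,x)=x\cosh x$. Since $\sinh$ is strictly increasing, $S(u,x)>0$.

We have $\alpha+\rho\alpha=1$, $\alpha-\rho\alpha=s$ and $2\rho\alpha=1-s$. For $\rho\ne0$, formula (2) and the addition formulas therefore give

$$
\frac{d}{dx}\log G_\rho'(\tanh x)=\rho\alpha\big(\tanh(\alpha x)+\coth(\rho\alpha x)\big)=\frac{\rho\alpha\cosh x}{\cosh(\alpha x)\sinh(\rho\alpha x)}=\frac{\cosh x}{S(s,x)}.
$$

For $\rho=0$, the first and last expressions both equal $1/x$. The same computation applies to $\sigma$, so

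$$
\frac{d}{dx}\log Q(x)=\frac{\cosh x}{S(t,x)}-\frac{\cosh x}{S(s,x)}. \tag{8}
$$

It remains to show that $S(t,x)\le S(s,x)$. The coefficients in (7) can be written as $1+\sum_{j=0}^{n-1}u^{2j}(u+u^2)$, so it is enough to prove

$$
t^{2j}(t+t^2)\le s^{2j}(s+s^2)\qquad(j\ge0). \tag{9}
$$

The case $j=0$ follows from admissibility, because

$$
(s+s^2)-(t+t^2)=(s-t)(1+s+t),\qquad 1+s+t=\frac{4-(\rho-1)(\sigma-1)}{(1+\rho)(1+\sigma)}. \tag{10}
$$

For $j\ge1$ there are three cases.

- If $0\le t\le s$, then (9) is clear.
- If $t<0\le s$, its left side is negative and its right side is nonnegative.
- If $t\le s<0$, then $t+t^2\le s+s^2<0$ and $t^{2j}\ge s^{2j}$. Hence $t^{2j}(t+t^2)\le t^{2j}(s+s^2)\le s^{2j}(s+s^2)$. ∎

**Remark 2.** With $w=e^{2x}$, the quantity $4e^xS(s,x)$ equals $(w^\alpha+1)(w^{1-\alpha}-1)/(1-\alpha)$. Sakai and Iwata [7, Lemma 4] use this function and show that it increases in $\alpha$ for $\alpha\ge\frac12$. That is the case $t\ge0$ above.

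### Appendix II

*Proof of Proposition 1.* The identities (7), (8) and (10) do not use admissibility. Now $s>t$ and $1+s+t<0$, so

$$
S(s,x)-S(t,x)=(s-t)(1+s+t)\frac{x^3}6+O(x^5)
$$

is negative for small $x>0$. By (8), there is $z_0\in(0,1)$ such that $f=G_\sigma\circ G_\rho^{-1}$ is strictly concave on $[0,c]$, where $c=G_\rho(z_0)$.

Let $W$ output an erasure with probability $\frac12$, and otherwise act as a BSC with $1-2p=z_0$. Its variable $Z$ is uniform on $\{0,z_0\}$, so $\mathbb E\,G_\rho(Z)=c/2$ and $\mathbb E\,G_\sigma(Z)=f(c)/2$. For the BSC with the same $I_\rho$ as $W$, the mean of $G_\sigma$ is $f(c/2)>f(c)/2$. The claim follows from (1). ∎

## References

[1] R. G. Gallager, *Information Theory and Reliable Communication*. New York: Wiley, 1968.

[2] S. Arimoto, "On the converse to the coding theorem for discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 19, no. 3, pp. 357–359, 1973.

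[3] E. Arıkan and E. Telatar, "BEC and BSC are $E_0$ extremal," unpublished note, 2008, as reported in [4] and [6].

[4] A. Guillén i Fàbregas, I. Land and A. Martinez, "Extremes of error exponents," *IEEE Trans. Inf. Theory*, vol. 59, no. 4, 2013. arXiv:1212.1098.

[5] M. Alsan, "Extremality properties for Gallager's random coding exponent," in *Proc. IEEE Int. Symp. Inf. Theory*, 2012, pp. 2944–2948.

[6] M. Alsan, "Extremality for Gallager's reliability function $E_0$," arXiv:1312.4468, December 2013. Numbering and Remark 1 refer to this preprint.

[7] Y. Sakai and K. Iwata, "Sharp bounds on Arimoto's conditional Rényi entropies between two distinct orders," arXiv:1702.00014, 2017.

[8] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[9] J. W. Pratt, "Risk aversion in the small and in the large," *Econometrica*, vol. 32, pp. 122–136, 1964.
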